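# SHARP PERIOD BOUNDS FOR TWO RELAXED EXTRAGRADIENT METHODS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods can cycle on variational inequalities that are Lipschitz continuous but not monotone. We determine how short the cycles can be. For the relaxed Korpelevich and Noor methods, with arbitrary relaxation parameters in $(0,\alpha]\subseteq(0,1]$, and for every $m\ge2$, we find the exact step size below which no $L$-Lipschitz problem on a closed convex set has a nontrivial cycle of length at most $m$. A linear problem in the plane is always extremal. In particular, Korpelevich's method with $\tau L<1$ has no cycle of length two, three or four, and cycles of length five first appear at $\tau L=0.8644\ldots$. The bounds come from a sharp inequality for bounded runs, which allows epi-convergent perturbations of the feasible set.

**Keywords.** Epi-convergence; Extragradient method; Minimal period; Variational inequality; Wirtinger inequality.

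**2020 Mathematics Subject Classification.** 47J20, 65K15, 39A23.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $\mathscr F:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous with constant $L>0$. The Variational Inequality Problem (VIP) asks for a point

$$x^*\in C\quad\text{with}\quad\langle\mathscr F(x^*),x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$

Its solutions form the set $\mathrm{Sol}(\mathscr F,C)$. For a step size $\tau>0$ put

$$S:=P_C(I-\tau\mathscr F),\qquad T_1:=P_C(I-\tau\mathscr F\circ S),\qquad T_2:=S\circ S.\tag{1.2}$$

Here $T_1$ is the extragradient step of Korpelevich [12] and $T_2$ is the two-step operator of Noor [13]. Censor, Gibali and Reich [3] replaced $C$ in $T_1$ by sets that epi-converge to $C$. Gibali [6] combined this perturbation with the relaxed iterations

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kT_j(x^k),\qquad j=1,2.\tag{1.3}$$

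For $j=2$ this is also the projected Lookahead method with two inner steps; see [15].

The analysis in [6] rests on the identities $\mathrm{Fix}(T_j)=\mathrm{Sol}(\mathscr F,C)$. The first of them needs only $\tau L<1$ and no monotonicity [6, Lemma 2.2]. It says that an iteration which returns to its starting point after one step has solved (1.1). We ask: *for which step sizes does the same hold for a return after $m$ steps?* Some restriction is needed, because extragradient-type methods can be trapped by limit cycles on non-monotone problems [10, 14].

For $\alpha\in(0,1]$ and $\theta\in[0,\pi]$ define

$$u:=\frac{e^{i\theta}-1}{\alpha},\qquad z_1:=\frac{\sqrt{1+4u}-1}{2},\qquad z_2:=\sqrt{1+u}-1,\qquad\ell_j(\theta):=|z_j|,\tag{1.4}$$

with square roots in the closed first quadrant. For $m\ge2$ set

$$\Lambda_j(m,\alpha):=\min\{j,\ \ell_j(2\pi/m)\}.\tag{1.5}$$

Our main result, Theorem 5.1, is the following. *A return of (1.3) within $m$ steps forces the starting point to be a solution, for all $C$, all $L$-Lipschitz $\mathscr F$ and all $\alpha_k\in(0,\alpha]$, if and only if $\tau L<\Lambda_j(m,\alpha)$.*

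For constant relaxation, $m\ge3$ and $\Lambda_j<j$, we also show that the cycles at the threshold are regular polygons, and that asymptotically stable cycles occur above it. Below the threshold, if $\sum\alpha_k=\infty$, a bounded run of either perturbed algorithm converges to a solution or has more than $m$ cluster points.

The closest earlier work concerns Yorke's theorem [17] that non-constant periodic solutions of an $L$-Lipschitz differential equation in $\mathbb R^n$ have period at least $2\pi/L$. Busenberg, Fisher and Martelli proved it by combining Wirtinger's inequality with the Lipschitz condition on pairs of points of the orbit [1], an idea that we use. Their discrete version [2] states that a non-constant $m$-periodic orbit of $I+g$ requires $\mathrm{Lip}(g)\ge2\sin(\pi/m)$. Herzog and Kunstmann [9] obtained the optimal continuous-time bound in the presence of an unbounded gradient term. Spurious orbits of periods one and two of unconstrained discretizations are studied in [11]. In convex minimization, Goujaud, Dieuleveut and Taylor find cycles by performance estimation [7] and use regular polygons as cycles of the heavy-ball method [8]. As in performance estimation, we add inequalities with weights suggested by an extremal example.

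These results do not give (1.5). Because of the projection, the Lipschitz constant of $T_j-I$ need not be small when $\tau L$ is: for $C=[0,\infty)$ and $\mathscr F\equiv1$ we have $T_1(x)-x=-\min\{x,\tau\}$. Even for $C=\mathbb R^n$, applying [2] to $T_1-I$ excludes four-cycles only for $\tau L<0.79\ldots$. Moreover, constraints can lower such thresholds. Tseng's method [16] coincides with Korpelevich's when $C=\mathbb R^n$, yet on a square it has a four-cycle with $\tau L<1$ (Example 5.1).

Section 2 collects the tools. Sections 3 and 4 prove the inequality for bounded runs of the two algorithms, and Section 5 deduces the results on cycles.

## 2. Preliminaries

Throughout, $f:=-\tau\mathscr F$ and $\lambda:=\tau L$. We use the standard facts [4] that $\mathrm{Fix}(S)=\mathrm{Sol}(\mathscr F,C)$ and

$$\langle x-P_C(x),P_C(x)-y\rangle\ge0\qquad\forall x\in\mathbb R^n,\ y\in C.\tag{2.1}$$

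Firm non-expansiveness of $P_C$ gives

$$\|Sx-Sx'\|^2\le\langle Sx-Sx',x-x'\rangle+\lambda\|Sx-Sx'\|\,\|x-x'\|.\tag{2.2}$$

Non-empty closed convex sets $C_k$ epi-converge to $C$ if and only if $P_{C_k}\to P_C$ uniformly on bounded sets [6, Theorem 2.2]. This is the only property of epi-convergence that we need.

**Lemma 2.1.** *If $j\in\{1,2\}$ and $\lambda<j$, then $\mathrm{Fix}(T_j)=\mathrm{Sol}(\mathscr F,C)$.*

*Proof.* Fixed points of $S$ are fixed by $T_j$. If $T_1x=x$, then $\|x-Sx\|=\|T_1x-Sx\|\le\lambda\|Sx-x\|$, as in [6, Lemma 2.2]. If $T_2x=x$, then (2.2) with $x'=Sx$ gives $2\|x-Sx\|^2\le\lambda\|x-Sx\|^2$. In both cases $Sx=x$. □

The next lemma is the discrete Wirtinger inequality.

**Lemma 2.2.** [5] *Let $\{x^k\}\subset\mathbb R^n$ be $r$-periodic, $r\ge2$, with centroid $c$. Then*

$$\sum_{k<r}\|x^{k+1}-x^k\|^2\ge4\sin^2(\pi/r)\sum_{k<r}\|x^k-c\|^2.$$

*Equality holds if and only if $x^k=c+A(e^{2\pi ik/r})$ for a real-linear map $A:\mathbb C\to\mathbb R^n$.*

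To treat periodic and non-periodic runs together we use weighted time averages.

**Definition 2.1.** Let $\alpha_k>0$ with $\Gamma_N:=\sum_{k<N}\alpha_k\to\infty$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For bounded sequences $g,g'$ of scalars or vectors put

$$Eg=\bar g:=\lim_{N\to\mathcal U}\frac1{\Gamma_N}\sum_{k<N}\alpha_kg^k,\qquad g^\circ:=g-\bar g,\qquad[g,g']:=E\langle g,g'\rangle,\qquad|g|^2:=[g,g].$$

For periodic data, $E$ is simply the weighted average over one period. In general, $[\cdot,\cdot]$ is a semi-inner product, and $[g,g']=[g^\circ,g'^\circ]+\langle\bar g,\bar g'\rangle$. Null sequences have seminorm zero, and the mean of a sequence in $C$ lies in $C$. For bounded real sequences $g,H$, telescoping shows that

$$\alpha_kg^k\le H^k-H^{k+1}\quad\forall k\qquad\Longrightarrow\qquad Eg\le0.\tag{2.3}$$

If the hypothesis holds with equality, then $Eg=0$.

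**Lemma 2.3.** *Let $s\ge\lambda^2$. For a bounded sequence $g$ in $\mathbb R^n$ put $\sigma(g):=s|g^\circ|^2-|f(g)^\circ|^2$. Then $\sigma(g)\ge0$, and any two such sequences satisfy*

$$\|Ef(g)-Ef(g')\|^2-s\|\bar g-\bar g'\|^2\le\sigma(g)+\sigma(g').\tag{2.4}$$

*Proof.* Average $\|f(g^k)-f(g'^{\,l})\|^2\le s\|g^k-g'^{\,l}\|^2$ first in $k$ and then in $l$. This gives (2.4), and the choice $g'=g$ gives $\sigma(g)\ge0$. □

## 3. The relaxed perturbed extragradient algorithm

We state the two algorithms of [6] together. Let $T_{j,k}$ denote the mapping $T_j$ with $C_k$ in place of $C$.

**Algorithm 3.1** (for a fixed $j\in\{1,2\}$).

**Step 0:** Choose any $x^0\in\mathbb R^n$ and $\tau>0$.

**Step 1:** For $k=0,1,\dots$ compute $x^{k+1}=(1-\alpha_k)x^k+\alpha_kT_{j,k}(x^k)$.

We call $\{x^k\}$ a *run*. The following conditions are in force in Sections 3 and 4.

**Condition 3.1.** $\mathscr F$ is $L$-Lipschitz on $\mathbb R^n$.

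**Condition 3.2.** The non-empty closed convex sets $C_k$ epi-converge to $C$.

**Condition 3.3.** $0<\alpha_k\le\alpha\le1$ and $\sum_k\alpha_k=\infty$.

We assume no monotonicity of $\mathscr F$, no nesting of the sets and no rate of epi-convergence. Given $\theta$ and $j$, we write $z:=z_j$ and

$$s:=|z|^2,\qquad\rho:=2\operatorname{Re}z,\qquad Y:=|1+z|^2=1+\rho+s,\qquad U:=|u|^2.$$

By (1.4),

$$u=jz+z^2,\qquad2\operatorname{Re}u=-\alpha U,\qquad\alpha^2U=4\sin^2(\theta/2).\tag{3.1}$$

**Example 3.1.** Let $C_k=C=\mathbb R^2=\mathbb C$, $\alpha_k=\alpha$ and $f(x)=zx$. This is a variant of Byrne's rotation in [6, Example 4.1]. The Lipschitz constant of $f$ is $\ell_j(\theta)$. Also $T_j(x)=(1+u)x$, so $x^{k+1}=e^{i\theta}x^k$.

Our aim is to show that no bounded run turns faster than this example, in the sense that

$$\sum_{k<N}\|x^{k+1}-x^k\|^2\le4\sin^2(\theta/2)\,\min_{c\in\mathbb R^n}\sum_{k<N}\|x^k-c\|^2+o(N).\tag{3.2}$$

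### 3.1. Averages along a bounded run

Fix a bounded run $x=\{x^k\}$, for either value of $j$, and define termwise

$$y:=S(x),\qquad w:=T_j(x),\qquad d:=y-x,\qquad v:=w-x,\qquad p:=f(x)-d.$$

Put $q:=x+f(y)-w$ if $j=1$, and $q:=y+f(y)-w$ if $j=2$. All these sequences are bounded. By (2.1), every bounded sequence $\xi$ in $C$ satisfies

$$[p,y-\xi]\ge0,\qquad[q,w-\xi]\ge0.\tag{3.3}$$

Conditions 3.1 and 3.2 give

$$x^{k+1}=x^k+\alpha_k(v^k+e^k),\qquad e^k:=T_{j,k}(x^k)-T_j(x^k)\to0.\tag{3.4}$$

Finally, set $X:=|x^\circ|^2$ and $W:=E(\alpha_k\|v^k\|^2)$. Note that $W\le\alpha|v|^2$.

**Lemma 3.1.** *We have $\bar v=0$ and $2[x^\circ,v]=-W$. Moreover, (3.3) also holds for $\xi=x$.*

*Proof.* The two identities follow by applying (2.3) to the coordinates of (3.4) and to

$$\|x^{k+1}-\bar x\|^2-\|x^k-\bar x\|^2=\alpha_k\big(2\langle x^k-\bar x,v^k+e^k\rangle+\alpha_k\|v^k+e^k\|^2\big).$$

Since $w^k\in C$, convexity gives $\operatorname{dist}(x^{k+1},C)\le(1-\alpha_k)\operatorname{dist}(x^k,C)+\alpha_k\|e^k\|$. Hence $E\|x-P_C(x)\|=0$ by (2.3). Now take $\xi=P_C(x)$ in (3.3). □

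The next lemma reduces (3.2) to one estimate for a quadratic form.

**Lemma 3.2.** *Let $\theta\in(0,\pi)$ and $\lambda^2\le s$. Let $h,\gamma,B>0$, and consider the form*

$$Q(x,d,v):=h|d|^2-2[d,sx+v]+\gamma|v|^2-B|x|^2.\tag{3.5}$$

*Suppose that $hz=s+u$ and that $Q(1,z,u)=0$ when the form is evaluated in the Euclidean plane $\mathbb C$. Put $\delta:=hd^\circ-sx^\circ-v$, and suppose that*

$$Q(x^\circ,d^\circ,v)+\omega|p^\circ|^2+\omega'\sigma(x)\le2\varepsilon|p^\circ||\delta|\tag{3.6}$$

*with $\omega'>0$ and $\omega>h\varepsilon^2$. If $h\gamma\ge1$ or $\alpha_k\to\alpha$, then:*

*(i) $W\le\alpha UX$, and equality forces $|\delta|=|p^\circ|=\sigma(x)=0$;*

*(ii) if (3.6) holds for every free ultrafilter, then (3.2) holds.*

*Proof.* Completing the square gives

$$hQ(x,d,v)=|hd-sx-v|^2+(h\gamma-1)|v|^2-2s[x,v]-(s^2+hB)|x|^2.$$

Put $M:=h\gamma-1+\alpha s$. At $(1,z,u)$ this identity and (3.1) give $MU=s^2+hB$, so $M>0$. If $h\gamma\ge1$, then $(h\gamma-1)|v|^2\ge(h\gamma-1)W/\alpha$. If $\alpha_k\to\alpha$, the same relation holds with equality. By Lemma 3.1, in both cases

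$$hQ(x^\circ,d^\circ,v)\ge|\delta|^2+\frac M\alpha(W-\alpha UX).$$

Inserting this in (3.6), we get

$$\frac{M}{\alpha h}(W-\alpha UX)+\Big(\frac{|\delta|^2}{h}-2\varepsilon|p^\circ||\delta|+\omega|p^\circ|^2\Big)+\omega'\sigma(x)\le0.$$

The large bracket is positive definite in $(|\delta|,|p^\circ|)$, which proves (i).

For (ii), the bounded sequence

$$\frac1{\Gamma_N}\Big(\sum_{k<N}\|x^{k+1}-x^k\|^2-\alpha U\min_c\sum_{k<N}\alpha_k\|x^k-c\|^2\Big)$$

has limit $W-\alpha UX\le0$ along every free ultrafilter. Its upper limit is therefore at most zero. Now use $\alpha_k\le\alpha$, $\Gamma_N\le N$ and (3.1). □

### 3.2. The estimate for Korpelevich's step

Let $j=1$. Then $U=sY$ and $2\operatorname{Re}u=\rho+\rho^2-2s$, so (3.1) reads

$$\rho(1+\rho+\alpha s)=s(2-\alpha-\alpha s).\tag{3.7}$$

Assume $0<s<1$. Since $1+\rho=\operatorname{Re}\sqrt{1+4u}\ge0$, equation (3.7) gives $\rho>0$. Thus $h:=1+\rho$ and $\kappa:=\rho+2s$ satisfy

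$$1<h<Y,\qquad0<\kappa<Y,\qquad hz=z+z^2+|z|^2=s+u.\tag{3.8}$$

Define

$$Q_1(x,d,v):=\big(|v|^2-s|x+d|^2\big)+\big(|d-v|^2-s|d|^2\big)+\kappa\big(|d|^2-s|x|^2\big).$$

This is (3.5) with $\gamma=2$ and $B=s(1+\kappa)$. Each of its three brackets vanishes at $(1,z,u)$.

**Proposition 3.1.** *Let $j=1$, $\theta\in(0,\pi)$ and $\lambda\le\ell_1(\theta)<1$. Then every bounded run satisfies (3.6) with $Q=Q_1$, $\omega=\omega'=\kappa$ and $\varepsilon=\kappa/Y$.*

*Proof.* We estimate the three brackets in turn. We have $f(y)=v+q$, $[q,v]\ge0$ and $\bar v=0$. Hence $|v|^2\le[f(y)^\circ,v]$, and Lemma 2.3 gives

$$|v|^2-s|y^\circ|^2\le0.\tag{3.9}$$

Next, $f(x)-f(y)=(d-v)+(p-q)$, and $[q,d-v]=[q,y-w]\le0$. The Lipschitz condition therefore gives $s|d|^2\ge|d-v|^2+2[p,d-v]$. Separating the means and using $s<1$, we obtain

$$|d^\circ-v|^2-s|d^\circ|^2\le-2[p,d-v].\tag{3.10}$$

Finally, $f(x)=d+p$ gives

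$$|d^\circ|^2-s|x^\circ|^2+|p^\circ|^2+\sigma(x)=-2[p^\circ,d^\circ].\tag{3.11}$$

Adding (3.9), (3.10) and $\kappa$ times (3.11) yields

$$Q_1(x^\circ,d^\circ,v)+\kappa|p^\circ|^2+\kappa\sigma(x)\le-2\big([p,d-v]+\kappa[p^\circ,d^\circ]\big).\tag{3.12}$$

It remains to control the normal vectors $p$. Since $0<\varepsilon<1$, (3.3) and Lemma 3.1 give

$$[p,d-v]+\varepsilon[p^\circ,v]=(1-\varepsilon)[p,y-w]+\varepsilon[p,y-x]\ge0.$$

Also $[p^\circ,y^\circ]=[p,y-\bar y]\ge0$, because $\bar y\in C$. From $Y=h+s$ we get $Yd^\circ-v=sy^\circ+\delta$. Consequently

$$[p,d-v]+\kappa[p^\circ,d^\circ]\ge\varepsilon[p^\circ,Yd^\circ-v]\ge\varepsilon[p^\circ,\delta]\ge-\varepsilon|p^\circ||\delta|.$$

Together with (3.12), this proves the claim. □

**Theorem 3.1.** *Assume Conditions 3.1–3.3, and let $\theta\in(0,\pi)$ satisfy $\tau L\le\ell_1(\theta)<1$. Then every bounded run of Algorithm 3.1 with $j=1$ satisfies (3.2).*

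*Proof.* By (3.8), $h\gamma>1$ and $h(\kappa/Y)^2<\kappa$. Apply Proposition 3.1 and Lemma 3.2. □

## 4. The second relaxed perturbed algorithm

Let $j=2$ and $\theta\in(0,\pi]$. Now $Y=|1+u|=|e^{i\theta}-(1-\alpha)|/\alpha$, so

$$1\le Y\le2/\alpha-1.\tag{4.1}$$

Put

$$h:=Y+1-s=2\operatorname{Re}\sqrt{1+u},\qquad\beta:=\frac{Y-1}{Y+1},\qquad\delta:=hd^\circ-sx^\circ-v.$$

Then $0\le h\le Y+1$, with $h>0$ for $\theta<\pi$, and $hz=(2+\rho)z=s+u$. Define

$$Q_2(x,d,v):=Y\big(|d|^2-s|x|^2\big)+\big(|v-d|^2-s|x+d|^2\big).$$

This is (3.5) with $\gamma=1$ and $B=s(Y+1)$. Both brackets vanish at $(1,z,u)$.

For this method we test the normal vectors against an auxiliary sequence in $C$, built from the whole past of the run.

**Lemma 4.1.** *Every bounded run satisfies $Y[p^\circ,d^\circ]+\langle\bar p,\bar d\rangle\ge-\beta|p^\circ||\delta|$.*

*Proof.* The points

$$\zeta^k:=\frac1Yw^k+\Big(1-\frac1Y\Big)\Big(\bar y+\frac h{Y+1}(y^k-\bar y)\Big)$$

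are convex combinations of $w^k$, $y^k$ and $\bar y$, so they lie in $C$. Put $\mu:=2/(Y+1)$. Using $hy^\circ=(Y+1)x^\circ+v+\delta$, we find

$$\zeta=x+\mu v+(1-1/Y)\bar d+(\beta/Y)\delta.\tag{4.2}$$

By (4.1), $t_k:=\alpha_k/\mu\in(0,1]$. The recursion

$$\xi^0:=\zeta^0,\qquad\xi^{k+1}:=(1-t_k)\xi^k+t_k\zeta^k$$

therefore defines a bounded sequence in $C$. By (3.4) and (4.2), the sequence $\eta:=\xi-x-(1-1/Y)\bar d$ satisfies

$$\eta^{k+1}=(1-t_k)\eta^k+t_kg^k,\qquad g:=(\beta/Y)\delta-\mu e.$$

Telescoping gives $\bar\eta=\bar g=0$. By convexity,

$$t_k(\|\eta^k\|^2-\|g^k\|^2)\le\|\eta^k\|^2-\|\eta^{k+1}\|^2,$$

so (2.3) gives $|\eta|\le|g|=\beta|\delta|/Y$. Since $y-\xi=d^\circ+\bar d/Y-\eta$, (3.3) yields

$$0\le Y[p,y-\xi]=Y[p^\circ,d^\circ]+\langle\bar p,\bar d\rangle-Y[p^\circ,\eta].$$

The Cauchy–Schwarz inequality completes the proof. □

**Proposition 4.1.** *Let $j=2$, $\theta\in(0,\pi]$ and $\lambda\le\ell_2(\theta)\le2$. Then every bounded run satisfies (3.6) with $Q=Q_2$, $\omega=Y$, $\omega'=1/2$ and $\varepsilon=\beta$.*

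*Proof.* We have $f(x)=d+p$ and $f(y)=v-d+q$. Hence $Ef(x)-Ef(y)=2\bar d+\bar p-\bar q$. As $s\le4$, (2.4) gives $\sigma(x)+\sigma(y)\ge4\langle\bar p-\bar q,\bar d\rangle$. Since $Y\ge1$ and $\sigma\ge0$, it follows that

$$Y\sigma(x)+\sigma(y)\ge\tfrac12\sigma(x)+2\langle\bar p-\bar q,\bar d\rangle.$$

On the other hand, by the definition of $\sigma$,

$$-Y\sigma(x)-\sigma(y)=Q_2(x^\circ,d^\circ,v)+Y|p^\circ|^2+2Y[p^\circ,d^\circ]+|q^\circ|^2+2[q^\circ,v-d^\circ].$$

We combine these relations and use $[q^\circ,v-d^\circ]-\langle\bar q,\bar d\rangle=[q,w-y]\ge0$. This gives

$$Q_2(x^\circ,d^\circ,v)+Y|p^\circ|^2+\tfrac12\sigma(x)\le-2\big(Y[p^\circ,d^\circ]+\langle\bar p,\bar d\rangle\big).$$

Now apply Lemma 4.1. □

**Theorem 4.1.** *Assume Conditions 3.1–3.3, and let $\theta\in(0,\pi)$ satisfy $\tau L\le\ell_2(\theta)<2$. Suppose that $\theta\le2\pi/3$ or $\alpha_k\to\alpha$. Then every bounded run of Algorithm 3.1 with $j=2$ satisfies (3.2).*

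*Proof.* We have $h\beta^2\le(Y-1)^2/(Y+1)<Y$. By Proposition 4.1 and Lemma 3.2, it remains to show that $h\ge1$ when $\theta\le2\pi/3$. In that case $(2\alpha-1)U\le\alpha^2U\le3$. Since $Y^2=1+(1-\alpha)U$, we get

$$(\alpha U-1)^2\le(3-2\alpha)U+1\le4+4(1-\alpha)U=4Y^2.$$

Thus $h^2=2|1+u|+2\operatorname{Re}(1+u)=2Y+2-\alpha U\ge1$. □

When $\tau L=\ell_j(\theta)$, Example 3.1 shows that the constant in Theorems 3.1 and 4.1 is optimal. Two-cycles with unequal relaxation parameters need one more argument.

**Lemma 4.2.** *Let $\alpha\in[1/2,1]$ and $\lambda<\sqrt{2/\alpha}$. Suppose that (1.3), with $j=2$ and $\alpha_0,\alpha_1\in(0,\alpha]$, gives $x^2=x^0\ne x^1$. Then $\alpha_0=\alpha_1=\alpha$.*

*Proof.* Extend the data periodically and take $\theta=\pi$. Then $s=2/\alpha\in[2,4]$, $Y=s-1$ and $h=0$. Direct computation gives $v=-Gx^\circ$, where $G:=1/\alpha_0+1/\alpha_1\ge s$. Hence $\delta=(G-s)x^\circ$.

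Since $\beta^2\le Y$, Proposition 4.1 gives $Q_2(x^\circ,d^\circ,v)\le|\delta|^2$. Explicitly,

$$2(G-s)[d^\circ,x^\circ]+(G^2-s^2)X\le(G-s)^2X,$$

that is, $(G-s)([d^\circ,x^\circ]+sX)\le0$.

By (2.2), $\langle y^1-y^0,x^1-x^0\rangle\ge-\frac{\lambda^2}4\|x^1-x^0\|^2$. As the period is two and $\lambda<2$, this implies $[y^\circ,x^\circ]>-X$. Therefore $[d^\circ,x^\circ]+sX>(s-2)X\ge0$. It follows that $G=s$, which means $\alpha_0=\alpha_1=\alpha$. □

## 5. Cycles of the two algorithms

In this section $j\in\{1,2\}$, $\alpha\in(0,1]$, $m\ge2$, and $R:=(1-\alpha)I+\alpha T_j$.

**Theorem 5.1.** *Let $\tau,L>0$.*

*(i) Suppose $\tau L<\Lambda_j(m,\alpha)$. Let $C\subseteq\mathbb R^n$ be non-empty, closed and convex, let $\mathscr F$ be $L$-Lipschitz, and let $\alpha_k\in(0,\alpha]$. If (1.3) gives $x^r=x^0$ for some $1\le r\le m$, then $x^0=\dots=x^r\in\mathrm{Sol}(\mathscr F,C)$. In particular,*

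$$\mathrm{Fix}(R^m)=\mathrm{Sol}(\mathscr F,C).\tag{5.1}$$

*(ii) If $\tau L\ge\Lambda_j(m,\alpha)$, then (5.1) fails for a linear $L$-Lipschitz mapping on $C=\mathbb R^2$.*

*(iii) Suppose $m\ge3$ and $\tau L=\Lambda_j(m,\alpha)<j$, and let $C$ and $\mathscr F$ be as in (i). Then every non-constant $m$-periodic orbit of $R$ runs through the consecutive vertices of a planar regular $m$-gon.*

*Proof.* (i) By Lemma 2.1, it suffices to rule out a non-constant cycle, so let $r\ge2$. Extend the cycle and its parameters periodically. This gives a bounded run with $C_k=C$.

If $j=m=2$, replace $\alpha$ by $\max\{\alpha,1/2\}$. This leaves $\Lambda_2(2,\alpha)=\min\{2,\sqrt{2/\alpha}\}$ unchanged, and Lemma 4.2 then gives $\alpha_k\equiv\alpha$.

The function $\ell_j$ is continuous and $\ell_j(0)=0$. Hence $\lambda=\ell_j(\theta)<j$ for some $\theta\in(0,2\pi/m)$. If $j=1$, Theorem 3.1 applies. If $j=2$, Theorem 4.1 applies, because either $\theta<2\pi/3$ or $\alpha_k\equiv\alpha$. Divide (3.2) by $N$ and let $N\to\infty$ through multiples of $r$. With $c$ the centroid of the cycle, we get

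$$\sum_{k<r}\|x^{k+1}-x^k\|^2\le4\sin^2(\theta/2)\sum_{k<r}\|x^k-c\|^2.$$

Since $\theta/2<\pi/r\le\pi/2$, this contradicts Lemma 2.2.

(ii) If $\lambda\ge\ell_j(2\pi/m)$, Example 3.1 with $\theta=2\pi/m$ has $R^m=I$. If $\lambda\ge j$, the mapping $\mathscr F=(j/\tau)I$ has $T_j=I$. In both cases the only solution is $0$.

(iii) Take $\theta=2\pi/m$ and $\alpha_k\equiv\alpha$, so that $E$ is the uniform average over the orbit. The hypotheses of Lemma 3.2 were verified in Theorems 3.1 and 4.1. Lemmas 2.2 and 3.2(i) give opposite inequalities, so both are equalities. Thus $x^k=\bar x+A(e^{ik\theta})$ with $A\ne0$ real-linear. Also $\delta=p^\circ=0$ and $\sigma(x)=0$. It follows that

$$f(x^k)-Ef(x)=d^k-\bar d=\frac{s(x^k-\bar x)+v^k}{h}=A(ze^{ik\theta}).$$

The number $2\sigma(x)$ is the average of the non-negative terms $s\|x^k-x^l\|^2-\|f(x^k)-f(x^l)\|^2$, so all of them vanish. The real quadratic form $\zeta\mapsto\|A(z\zeta)\|^2-s\|A\zeta\|^2$ on $\mathbb C$ therefore vanishes on the three side vectors of the triangle $1,e^{i\theta},e^{2i\theta}$. These are pairwise non-parallel, so the form is zero.

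Write $\|A\zeta\|^2=c_0|\zeta|^2+\operatorname{Re}(c_1\zeta^2)$. Then $c_1(z^2-s)=0$. Since $z$ is not real, $c_1=0$. Hence $A$ is a similarity onto its image. □

**Remark 5.1.** If $\ell_1(\theta)=1$, then (3.7) becomes $(\rho+2)(\rho-1+\alpha)=0$. Thus $\rho=1-\alpha$ and $U=3-\alpha$, which determines $\theta$. Since $\ell_1(0)=0$ and $\ell_1(\pi)=\sqrt{2/\alpha}>1$, continuity gives

$$\Lambda_1(m,\alpha)<1\iff4\sin^2(\pi/m)<\alpha^2(3-\alpha).$$

So in the classical range $\tau L<1$, the shortest possible non-constant cycle has length five for $\alpha=1$, and length eight for $\alpha=1/2$. Some rounded values for Korpelevich's method are:

| $m$ | 2, 3, 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $\Lambda_1(m,1)$ | 1 | 0.864 | 0.762 | 0.618 | 0.520 |

We now return to perturbed feasible sets.

**Corollary 5.1.** *Assume Conditions 3.1–3.3 and $\tau L<\Lambda_j(m,\alpha)$. Then a bounded run of Algorithm 3.1 with at most $m$ cluster points converges to a point of $\mathrm{Sol}(\mathscr F,C)$.*

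*Proof.* Let $\Omega$ be the set of cluster points, and let $a^k\in\Omega$ be nearest to $x^k$. Then $x^k-a^k\to0$.

Suppose that $\Omega$ has at least two points. Draw an arc from $a$ to $a'\ne a$ if $(a^k,a^{k+1})=(a,a')$ for infinitely many $k$. Every point of $\Omega$ is visited and left infinitely often, so it has an outgoing arc. Hence there is a directed cycle of length between $2$ and $m$. For each arc, passing to a subsequence in (3.4) gives $a'=a+t(T_j(a)-a)$ with $t\in[0,\alpha]$. Here $t>0$, since $a'\neq a$. This contradicts Theorem 5.1(i).

Thus $x^k$ converges to some $x^*$. By Lemma 3.1, $T_j(x^*)-x^*=\bar v=0$, and Lemma 2.1 applies. □

The cycles of Example 3.1 do not attract. An arbitrarily small increase of the Lipschitz constant allows cycles that do.

**Proposition 5.1.** *Let $\tau L>\ell_j(2\pi/m)$. There are a square $C\subset\mathbb R^2$ and a function $\Phi\in C^\infty(\mathbb R^2)$ such that the saddle-point field $\mathscr F=(\partial_1\Phi,-\partial_2\Phi)$ is $L$-Lipschitz and $R$ has an asymptotically stable orbit of least period $m$.*

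*Proof.* By scaling, take $\tau=1$, and let $\theta=2\pi/m$. The field $\mathscr F(x)=-zx$ of Example 3.1 comes from

$$\Phi_0(x):=(\operatorname{Im}z)x_1x_2-\tfrac12(\operatorname{Re}z)(x_1^2-x_2^2),$$

whose Hessian has norm $|z|$. The orbit of $1$ evaluates this field on a finite set $\Pi$.

Fix $0<t<\min\{1,|z|\}$. For $a\in\Pi$, let $\Psi_a$ be the quadratic with Hessian $\operatorname{diag}(t,-t)$ that has the same value and gradient at $a$ as $\Phi_0$. Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\nu>0$ put $\chi(r):=\psi(\nu\log r)$, $\chi(0):=1$, and

$$\Phi(x):=\Phi_0(x)+\sum_{a\in\Pi}\chi(\|x-a\|)\big(\Psi_a(x)-\Phi_0(x)\big).$$

For small $\nu$ the summands have disjoint supports, and $|r\chi'|+|r^2\chi''|=O(\nu)$. Since $\Psi_a-\Phi_0$ vanishes to second order at $a$, the Hessian of $\Phi$ is uniformly within $O(\nu)$ of a convex combination of $\nabla^2\Phi_0$ and $\operatorname{diag}(t,-t)$. So $\mathscr F$ is $L$-Lipschitz for small $\nu$.

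The field is unchanged on $\Pi$, and its derivative near $\Pi$ is $tI$. Take $C$ so large that all projections are inactive near the orbit. The orbit then persists. Near each of its points, the derivative of $R$ is $(1-\alpha(jt-t^2))I$, which has norm less than one. □

Finally, we show that a method's linear unconstrained behaviour does not in general decide its shortest cycles.

**Example 5.1.** Tseng's forward-backward-forward step [16] is $x\mapsto Sx+f(Sx)-f(x)$. For $C=\mathbb R^n$ it equals $T_1$, so by Theorem 5.1 it has no non-constant four-cycle there when $\tau L<1$. Now take

$$f(x)=zx,\qquad z=\frac{3+9i}{10},\qquad c=\frac{21+22i}{25},\qquad C=\operatorname{conv}\{c,ic,-c,-ic\}.$$

Here $\tau L=\sqrt{9/10}<1$. The number $(1+z-c)/c=(101-97i)/370$ has argument in $(-\pi/4,\pi/4)$. Hence $1+z-c$ is normal to $C$ at $c$, and $S(1)=c$. Tseng's step maps $1$ to $c+z(c-1)=i$. By symmetry, it cycles through $1,i,-1,-i$.
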